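\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{\textbf{Aggregate Irreversible Investment under L\'evy Uncertainty:\\ an Integral Test for the Existence of an Investment Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
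\maketitle

\textbf{Abstract.} A continuum of firms invests irreversibly, without price feedback. Each firm faces the sum of a common and an independent idiosyncratic L\'evy shock. We assume that the population average of the investment boundary is absolutely continuous, nonconstant and suitably integrable, and we find the Lebesgue decomposition of aggregate capacity for every pair of L\'evy processes. Two explicit integrals of the L\'evy triplets decide whether a singular continuous part is present, and this yields a necessary and sufficient condition for an aggregate investment rate to exist. When the total shock has a Gaussian component, the singular continuous part is absent if and only if the common shock has no Gaussian component and its L\'evy measure integrates $x^2\log(1/|x|)$ near zero. When the total shock has unbounded variation and creeps upwards, the same test decides whether gradual investment is given by the density of firms at the boundary, measured relative to a Wiener-Hopf factor.
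\smallskip

\textbf{Key words}: irreversible investment, aggregation, common noise, L\'evy process, Wiener-Hopf factorization, creeping, singular measure.
\smallskip

\textbf{MSC2020 subject classification}: 60G51, 60G30, 91B70, 93E20.
\smallskip

\textbf{JEL classification}: C02, E22, D25.

\section{Introduction}

A firm that cannot resell its capital invests only when business conditions reach a new record (see \cite{DixitPindyck} for the economic background). Under exponential L\'evy uncertainty this rule is known in explicit form. After the results of \cite{Boy} and \cite{RiedelSu}, Ferrari and Salminen \cite{FS} used the representation theorem of \cite{BEK} and the Wiener-Hopf factorization to treat general concave supermodular profits. Optimal capacity is a continuous function of the running supremum of the shock, and this function solves a scalar equation. Such a policy is typically singular in time, so that the firm has no investment rate.

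Macroeconomics, on the other hand, works with investment rates. The usual link between the two levels is aggregation. Bertola and Caballero \cite{BC} argued in a Brownian model that idiosyncratic risk desynchronizes firms and thereby smooths their total investment, and large populations of irreversible investors remain an active subject (see, e.g., \cite{ABF} and \cite{KPZ}). This raises a basic question. For which shocks does the average of the individual singular controls become absolutely continuous?

For Brownian shocks the answer is contained in the probabilistic literature. Given one Brownian path, the time at which an independent Brownian motion hits it has a singular law. This was proved by Krylov \cite{Krylov} under a restriction on the volatilities, and by Benjamini and Shamov \cite{BS}; see also the earlier study of parabolic measure by Burdzy and Nualart \cite{BN}, and the quenched persistence exponent of Mallein and Mi{\l}o\'s \cite{MM}. These results rely on Brownian scaling, under which the two noises keep the same relative size at all scales. With jumps this is no longer so. The relative size may vary irregularly from one scale to the next, and upward and downward moves play different roles.

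In this paper we answer the question for \emph{all} pairs of independent L\'evy shocks. Firms do not interact through prices, and the averaged boundary is taken to be absolutely continuous, nonconstant and integrable (Assumption \ref{ass}). Aggregate investment then has three components. Common upward jumps produce atoms, and idiosyncratic upward jumps produce an absolutely continuous part. The difficulty lies in the third component, the gradual investment of firms whose shocks pass their records continuously. Our main result, Theorem \ref{main}, shows that this component is either absolutely continuous or purely singular, and decides between the two by the integrals \eqref{tests}. No scaling, symmetry or smoothness of the L\'evy measures is required. For shocks of unbounded variation that creep upwards, Theorem \ref{rate} gives an equation for the rate of gradual investment whenever that rate exists. The equation involves the same Wiener-Hopf factor that determines the boundary in \cite{FS}. As far as we know, both theorems are new beyond the Brownian setting.

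Two consequences illustrate the test. For pure jump shocks with power-law small jumps, a singular continuous part appears exactly when common bad news has unbounded variation, is at least as rough as idiosyncratic bad news, and is strictly rougher than all good news (Proposition \ref{power}). Moreover, additional idiosyncratic risk can destroy the aggregate investment rate (Remark \ref{more}).

As in \cite{BS}, we exchange the order of conditioning and look at the common shock backwards from an investment time. The Bessel process used there is replaced by a L\'evy process conditioned to stay positive \cite{Millar,IT}, and the problem is to decide whether this conditioning can be detected from the common component alone. The key step is to show that creeping forces the descending Wiener-Hopf factor to have a logarithmic derivative which is monotone up to constants. With this estimate, an entropy bound in the manner of Wu \cite{Wu} gives absolute continuity, an explicit statistic gives singularity, and Hardy's inequality shows that no case is left between them.

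Section \ref{sec2} describes the model and prepares the estimates. Section \ref{sec3} contains the test and the equation for the rate, and Section \ref{sec4} evaluates the test for two classes of shocks.

\section{The Aggregate Investment Problem}\label{sec2}

\subsection{Setting and Basic Assumptions}

Let $A$ and $Y$ be independent real L\'evy processes starting from zero, with Gaussian coefficients $\sigma_A,\sigma_Y\ge0$ and L\'evy measures $\Pi_A,\Pi_Y$. They are the common and the idiosyncratic shock. Put
\[
X:=A+Y,\quad \sigma^2:=\sigma_A^2+\sigma_Y^2,\quad \Pi:=\Pi_A+\Pi_Y,\quad M_t:=\sup_{s\le t}X_s,\quad I_t:=\inf_{s\le t}X_s .
\]
Let $r>0$ be the discount rate and $T$ an independent exponential time with parameter $r$.

A firm with initial shock $x$ and initial capacity $y\geq 0$ earns the profit flow $\pi(e^{x+X_t},c)$ when its capacity is $c$, and buys capacity at unit price. Under the concavity, Inada, monotonicity and integrability conditions of \cite{FS}, the equation
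\begin{equation}\label{FSeq}
\EE\big\{\pi_c(e^{z+I_T},b(z))\big\}=r,\qquad z\in\RR,
\end{equation}
defines a continuous nondecreasing function $b$. The optimal capacity, in its right-continuous version, is then
\begin{equation}\label{policy}
y\vee b(x+M_t),\qquad t\ge0,
\end{equation}
provided this plan has finite cost and payoff \cite[Proposition 2.5 and Theorem 3.3]{FS}. The hypothesis that $X$ hits points serves in \cite{FS} to identify $b$ with a stopping boundary, and we do not impose it. All our statements concern the policy \eqref{policy}, and $A$ and $Y$ are arbitrary.

The firms share $A$ and have independent copies of $Y$. Their initial states are drawn independently of each other and of the shocks from a law $\varpi(dx,dy)$. By the law of large numbers, the average capacity of a large population is
\begin{equation}\label{K}
K_t:=\EE\{\Phi(M_t)\mid A\},\qquad \Phi(z):=\int\big(y\vee b(x+z)\big)\,\varpi(dx,dy).
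\end{equation}
Conditioning on $A$ always means integrating over $Y$ with the path of $A$ fixed. The following assumption is in force from now on.

\begin{assumption}\label{ass}
The nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ is locally absolutely continuous and nonconstant, and $\EE\{\Phi(M_T)\}<\infty$.
\end{assumption}

\begin{remark}
For Cobb-Douglas and CES profits $b(x)$ is a multiple of $e^{\gamma x}$ for some $\gamma>0$ \cite[Section 4]{FS}. Assumption \ref{ass} then holds if $y+e^{\gamma x}$ is $\varpi$-integrable and $r>\log\EE\{e^{\gamma X_1}\}$. The example $X_t=t$ shows that absolute continuity of $\Phi$ cannot be dropped.
\end{remark}

We fix a nonnegative Borel version of $\Phi'$. Our results are expressed through the function
\[
D(y):=y+\sigma^2+\int_{[-1,0)}(x^2\wedge y|x|)\,\Pi(dx),\qquad 0<y\le1,
\]
and the two integrals
\begin{equation}\label{tests}
\cC:=\int_0^1\frac{y\,\Pi(y,\infty)}{D(y)}\,dy,\qquad
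\cJ:=\int_0^1\frac{\sigma_A^2+\int_\RR(x^2\wedge y^2)\,\Pi_A(dx)}{D(y)}\,\frac{dy}{y}.
\end{equation}

The first integral is classical. Let $\tau_z:=\inf\{t:X_t>z\}$. One says that $X$ \emph{creeps upwards} if $\PP(\tau_z<\infty,\,X_{\tau_z}=z)>0$ for some, and then all, $z>0$. By Vigon's theorem (\cite{Vigon}, \cite[Theorem 7.11]{Kyp}), a process of unbounded variation creeps upwards if and only if $\cC<\infty$. The usual statement omits the summand $y$ in $D$. That summand is negligible unless $\sigma=0$ and the negative jumps have bounded variation, and in that case both forms of the integral diverge.

\subsection{The Three Components of Aggregate Investment}

Let $M^c$ be the continuous part of $M$. Since $dM$ is the image of Lebesgue measure under $z\mapsto\tau_z$, for $F\ge0$ we have
\begin{equation}\label{levels}
\int_0^\infty F_t\,dM^c_t=\int_0^\infty F_{\tau_z}\one_{\{\tau_z<\infty,\ X_{\tau_z}=z\}}\,dz .
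\end{equation}
The processes $A$ and $Y$ have no common jump times. Hence $K=K_0+K^A+K^Y+K^c$, where
\[
K^A_t:=\EE\Big\{\sum_{s\le t,\ \Delta A_s>0}\Delta\Phi(M_s)\,\Big|\,A\Big\},\qquad
K^c_t:=\EE\Big\{\int_0^t\Phi'(M_s)\,dM^c_s\,\Big|\,A\Big\},
\]
and $K^Y$ is defined like $K^A$ with the jumps of $Y$. We call $K^c$ \emph{gradual investment}. It is continuous by dominated convergence.

\begin{proposition}\label{three}
\begin{enumerate}
\item[(i)] $K^A$ is a pure jump process. It vanishes a.s.\ if and only if $\Pi_A(0,\infty)=0$.
\item[(ii)] $K^Y$ is absolutely continuous, with
\begin{equation}\label{jumprate}
\frac{dK^Y_t}{dt}=\EE\Big\{\int_{(0,\infty)}\big[\Phi(M_t\vee(X_t+x))-\Phi(M_t)\big]\Pi_Y(dx)\,\Big|\,A\Big\}.
\end{equation}
\item[(iii)] If $X$ has bounded variation, then $\cJ<\infty$ and $K^c$ is absolutely continuous.
\item[(iv)] If $X$ has unbounded variation, then $K^c$ vanishes a.s.\ if and only if $\cC=\infty$.
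\end{enumerate}
\end{proposition}

\begin{proof}
(i) The measure $dK^A$ lives on the countable set of upward jump times of $A$. Suppose that $\Pi_A(a,\infty)>0$ for some $a>0$, and choose $z$ and $n$ with $\Phi(z)>\Phi(0)$ and $na>z+1$. Let $\delta\in(0,1)$. With positive probability, $A$ makes $n$ jumps larger than $a$ in a short initial period during which the rest of $X$ stays in $[-\delta,\delta]$. Then $M$ crosses all levels in $[0,z]$ by these jumps, except for $n+1$ intervals of length at most $2\delta$. For small $\delta$, uniform continuity of $\Phi$ on $[0,z]$ shows that one of these jumps increases $\Phi(M)$.

(ii) Apply the compensation formula to the jumps of $Y$, with the path of $A$ fixed.

(iii) Here $\sigma_A=0$ and $\int(1\wedge|x|)\Pi_A(dx)<\infty$, so $D(y)\ge y$ gives $\cJ<\infty$. If $\mathrm d$ is the drift of $X$, then $dM_t$ is dominated by $\mathrm d^+dt$ plus an atomic measure. Hence $dM^c_t\le\mathrm d^+dt$.

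(iv) This follows from \eqref{levels} and Vigon's theorem, because $\Phi$ is nonconstant.
\end{proof}

\subsection{The Shock Seen from an Investment Time}\label{sec23}

In this subsection $X$ has unbounded variation and $\cC<\infty$. We take $r=1$, which amounts to a linear change of time and does not affect the finiteness of $\cC$ or $\cJ$. The letters $c,C$ denote positive constants that depend only on the laws of $A$ and $Y$, and $\asymp$ means comparability up to such constants.

The point $0$ is regular for both half-lines. Thus $X$ attains its maximum and its minimum on $[0,T]$ at unique times $g,m\in(0,T)$, and $A$ and $Y$ are continuous at these times. Define
\[
E_w:=\{w+I_T>0\},\qquad h(w):=\PP(E_w),\qquad H(y):=\int_0^yh(w)\,dw ,
\]
and, for $w>0$, put $\PP^w:=\PP(\,\cdot\mid E_w)$ and $X^w:=w+X$. The function $h$ vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $h(0+)=0$. It is subadditive by the strong Markov property, so that $H(y)\asymp yh(y)$. We use four known facts.

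\medskip\noindent
\textbf{(F1)} \emph{Wiener-Hopf factorization} \cite[Theorem VI.5]{Bertoin}. The variables $M_T$ and $M_T-X_T$ are independent, and this pair has the law of $(X_T-I_T,-I_T)$. The pair $(m,-I_T)$ is infinitely divisible, with no drift and with L\'evy measure $t^{-1}e^{-t}dt\,\PP(-X_t\in dx)$ on $(0,\infty)^2$.

\medskip\noindent
\textbf{(F2)} \emph{Creeping} (\cite[Section VI.4]{Bertoin}, \cite[Theorem 5.9]{Kyp}). The variable $M_T$ has a continuous, strictly positive density $u$ on $[0,\infty)$, and $u(z)=u(0)\PP(\tau_z<T,\,X_{\tau_z}=z)\le u(0)$. The process $M^c$ is a local time of $M-X$ at zero. The compensation formula for excursions therefore gives, for $F\ge0$ predictable in the filtration of $(A,Y)$,
\begin{equation}\label{palm}
\EE\{F_g\}=u(0)\,\EE\Big\{\int_0^\infty e^{-t}F_t\,dM^c_t\Big\}.
\end{equation}
The constant is identified by taking $F=1$ and using \eqref{levels}.

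\medskip\noindent
\textbf{(F3)} \emph{Vigon's formula} (\cite{Vigon}; see \cite{DK} for the space-time form, which covers killing at $T$). For $\lambda>0$,
\[
\frac1{\EE\{e^{\lambda I_T}\}}=1+\frac{u(0)\sigma^2}{2}\lambda+\lambda\int_0^\infty e^{-\lambda x}\widehat\Pi(x)\,dx,\qquad
\widehat\Pi(x):=\int_{(-\infty,0)}\PP(M_T<|v|-x)\,\Pi(dv).
\]
Likewise, $x\mapsto\int_{(0,\infty)}h(v-x)\Pi(dv)$ is the tail of the L\'evy measure of the ascending ladder height subordinator killed at $T$. This tail is integrable on $(0,1)$, whence
\begin{equation}\label{upjumps}
\int_{(0,1]}H(x)\,\Pi(dx)<\infty .
\end{equation}

\noindent
\textbf{(F4)} \emph{Splitting at the minimum} (\cite{Millar}, \cite[Lemma 1 and Proposition 11]{IT}). Put $\zeta:=T-m$ and
\[
(Z_s,R_s):=(A_{m+s}-A_m,\ X_{m+s}-X_m),\qquad 0\le s\le\zeta .
\]
This process is independent of the path of $(A,X)$ up to $m$. For $s>0$, given its past and $\zeta>s$, its further increments and remaining lifetime have the law of $(A,X)$ on $[0,T]$ under $\PP^w$ with $w=R_s$. By time reversal at $T$, it has the same law as $(A_g-A_{(g-s)-},\,X_g-X_{(g-s)-})_{0\le s\le g}$.

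\medskip
By \eqref{palm} and (F4), $Z$ is the common shock seen backwards from a typical time of gradual investment. Its law is governed by the ratios $h(y+x)/h(y)$, which the next lemma controls. For spectrally negative processes, part (ii) corresponds to the familiar log-concavity of scale functions.

\begin{lemma}\label{hazard}
\begin{enumerate}
\item[(i)] $h(y)\asymp y/D(y)$ on $(0,1]$.
\item[(ii)] The function $h$ is absolutely continuous, and $h'(y)\le C(1+1/y)h(y)$ a.e.\ on $(0,\infty)$. There is a nonincreasing $\theta:(0,2]\to(0,\infty)$ with $\theta(y)\le C/y$ such that $h'/h\asymp\theta$ a.e.\ on $(0,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity and subadditivity give $\EE\{e^{I_T/y}\}=\int_0^\infty e^{-s}h(sy)\,ds\asymp h(y)$. Since $\widehat\Pi$ is nonincreasing, (F3) yields $y/h(y)\asymp y+\sigma^2+\int_0^y\widehat\Pi(x)\,dx$. By (F2),
\[
1+\widehat\Pi(x)\asymp1+\int_{[-1,0)}(|v|-x)^+\,\Pi(dv).
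\]
It remains to note that $\int_0^y(|v|-x)^+dx\asymp v^2\wedge y|v|$.

(ii) Let $U:=M-X$, so that $U_T$ has law $dh$. Fix $a\in(0,2]$, put $\beta_0:=0$, and define
\[
\alpha_j:=\inf\{t\ge\beta_{j-1}:U_t>a\},\qquad \beta_j:=\inf\{t\ge\alpha_j:X_t>M_{\alpha_j}\},\qquad w_j:=U_{\alpha_j}\ge a .
\]
Outside the disjoint intervals $[\alpha_j,\beta_j)$ we have $U\le a$. For Borel $B\subset(0,\infty)$, the strong Markov property gives
\begin{equation}\label{cycles}
\PP(U_T\in B,\ \alpha_j\le T<\beta_j)=\EE\{G(w_j,B);\ \alpha_j\le T\},
\end{equation}
where, by (F1),
\[
G(w,B):=\PP(M_T\le w,\ w-X_T\in B)=\int_0^wu(w-v)\,\PP(v-I_T\in B)\,dv .
\]
Choose $w_0$, independently of $a$, with $\PP(2<\sup_{t\le T}U_t\le w_0)>0$. Since $\int_0^\infty\PP(v-I_T\in B)\,dv=\int_Bh(y)\,dy$, we have $G(w,B)\le u(0)\int_Bh$ for all $w$. Also, $G(w,B)\ge c\int_Bh$ if $B\subset(0,w]$ and $w\le w_0$.

Put $n(a):=\sum_j\PP(\alpha_j\le T,\ w_j\le w_0)$. The term $j=1$ shows that $n(a)\ge c$. Summing \eqref{cycles} with $B=(0,\infty)$ gives $\sum_j\PP(\alpha_j\le T,\ w_j>w_0)\le1/\PP(M_T\le w_0)$. Hence $\sum_j\PP(\alpha_j\le T)\le Cn(a)$, and summing \eqref{cycles} for general $B$ yields
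\begin{equation}\label{twosides}
dh\ge c\,n(a)h(y)\,dy\ \text{ on }(0,a],\qquad dh\le C\,n(a)h(y)\,dy\ \text{ on }(a,\infty).
\end{equation}
Integrating the first inequality gives $2h(a)\ge c\,n(a)H(a)$, so $n(a)\le C/a$. The second now gives absolute continuity and the bound on $h'$.

Let $\theta(y)$ be the essential infimum of $h'/h$ on $(0,y)$. It is nonincreasing, and $c\,n(y)\le\theta(y)\le Cn(y/2)\le C/y$. Using \eqref{twosides} for rational $a$, we obtain $\theta(y+)\le h'(y)/h(y)\le C\theta(y-)$ for a.e.\ $y\in(0,2)$. Since $\theta$ has only countably many jumps, the claim follows.
\end{proof}

We fix a version of $h'$ for which these bounds hold everywhere. The next lemma identifies $H(y)$ as the time scale on which $R$ stays below $y$.

\begin{lemma}\label{timescale}
Under each $\PP^w$ the variable $X^w_T$ has a density bounded by $u(0)$. Moreover, there is $c_0>0$ such that
\[
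\PP(\zeta>s,\ R_s\le y)\ge c_0\qquad\text{whenever } 0<y\le1\text{ and }s=c_0H(y).
\]
\end{lemma}

\begin{proof}
Write $X^w_T=(w+I_T)+(X_T-I_T)$. The second term is independent of $I_T$ and has density $u$, which proves the first claim.

Let $O_y$ be the time that $X^w$ spends in $(0,y]$ before $T$. By the Markov property,
\[
\EE^w\{O_y\}=\frac1{h(w)}\int_0^\infty e^{-s}\,\EE\{h(X^w_s);\ w+I_s>0,\ X^w_s\le y\}\,ds=\EE^w\{h(X^w_T);\ X^w_T\le y\}.
\]
The same decomposition of $X_T^w$ therefore gives, for $y\le1$,
\begin{equation}\label{occ}
\EE^w\{O_y\}\le u(0)H(y)\,\frac{h(w)-h(w-y)}{h(w)}\quad(w>0),\qquad \EE^w\{O_y\}\ge cH(y)\quad(w\le y/2).
\end{equation}
Let $\kappa\ge2$, $\kappa y\le1$ and $\eta:=T\wedge\inf\{s:X^w_s>\kappa y\}$. By Lemma \ref{hazard}(ii), the fraction in \eqref{occ} is at most $C/\kappa$ when $w\ge\kappa y$. So the part of $O_y$ accumulated after $\eta$ has $\PP^w$-mean at most $CH(y)/\kappa$. Fixing $\kappa$ large, we get $\EE^w\{\eta\}\ge cH(y)$ for $w\le y/2$.

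On the other hand, $\eta\le O_{\kappa y}$ gives $\sup_w\EE^w\{\eta\}\le CH(y)$. The Markov property then gives $\EE^w\{\eta^2\}\le CH(y)^2$. By the Paley-Zygmund inequality, $\PP^w(\eta>c_0H(\kappa y))\ge c_0$ for some $c_0>0$ and all $w\le y/2$. Now rename $\kappa y$ as $y$, apply (F4) at time $\eps$, and let $\eps\downarrow0$, using $R_{0+}=0$ and $\zeta>0$.
\end{proof}

\section{The Integral Test and the Equation for the Investment Rate}\label{sec3}

We can now determine the nature of gradual investment. Together with Proposition \ref{three}, the next theorem gives the Lebesgue decomposition of $K$.

\begin{theorem}\label{main}
Let $A$ and $Y$ be any independent real L\'evy processes, and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\cC=\infty$ or $\cJ<\infty$, then $K^c$ is a.s.\ absolutely continuous.
\item[(ii)] If $\cC<\infty$ and $\cJ=\infty$, then $K^c$ is nonzero with positive probability, and $dK^c$ is a.s.\ carried by a set of times of Lebesgue measure zero. This set is determined by the path of $A$ and does not depend on $\Phi$.
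\end{enumerate}
In particular, $K$ is a.s.\ absolutely continuous if and only if $A$ has no upward jumps and case (i) holds.
\end{theorem}

We need some notation for paths. A \emph{stopped path} consists of a finite lifetime and a c\`adl\`ag function that starts from $0$ and is constant after the lifetime. Let $\sP$ and $\sP^w$ be the laws of $A$ stopped at $T$ under $\PP$ and $\PP^w$, and let $\sQ$ be the law of $Z$ stopped at $\zeta$. Write $\overleftarrow A^t$ for the stopped path $(A_{t-}-A_{(t-s)-})_{0\le s\le t}$. By time reversal, $\overleftarrow A^T$ has law $\sP$, while $\overleftarrow A^g$ has law $\sQ$. The proof compares these two laws.

\begin{proof}
By Proposition \ref{three} it suffices to work in the setting of Section \ref{sec23}. There, by Lemma \ref{hazard}(i),
\begin{equation}\label{Jh}
\cJ\asymp\int_0^1\Big[\sigma_A^2+\int(x^2\wedge y^2)\,\Pi_A(dx)\Big]\frac{h(y)}{y^2}\,dy .
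\end{equation}
Steps 1 and 2 treat the case $\cJ<\infty$, and Steps 3 to 5 the case $\cJ=\infty$.

\medskip\noindent\emph{Step 1. An entropy bound.}
Let $\cJ<\infty$. Then $\sigma_A=0$, since $D$ is bounded. We may thus regard $(A,T)$ as a function of a Poisson random measure on $\RR_+\times(\RR\cup\{\dagger\})$ with intensity $ds\otimes(\Pi_A+\delta_\dagger)$, where $T$ is the time of the first point marked $\dagger$. Let $(\mathcal H_t)$ be its filtration, and let $\Ent_t(w)$ be the relative entropy of $\PP^w$ with respect to $\PP$ on $\mathcal H_t$. We claim that
\begin{equation}\label{ent}
\sup_{w>0}\Ent_\infty(w)<\infty,\qquad \lim_{t\downarrow0}\ \sup_{w>0}\Ent_t(w)=0 .
\end{equation}

Consider the bounded martingale $p_t:=\PP(E_w\mid\mathcal H_t)$. By the Clark-Ocone formula on Poisson space \cite{Wu,LP}, $p-p_0$ is the compensated Poisson integral of $p^x_s-p_s$, where $p^x_s$ is the conditional probability of $E_w$ after the point $(s,x)$ has been added. Predictable versions are understood. For $s>T$ we have $p_s^x=p_s$. For $s<T$, with the convention $h(\cdot+\dagger):=1$,
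\[
p_s=\EE\{\one_{\{w+I_s>0\}}h(X^w_s)\mid\mathcal H_s\},\qquad p^x_s=\EE\{\one_{\{w+I_s>0\}}h(X^w_s+x)\mid\mathcal H_s\}.
\]
Let $\Theta(a,b):=a\log(a/b)-a+b$, with $\Theta(0,0):=0$. This function is nonnegative, jointly convex and homogeneous of degree one, so $\Theta(a+\delta,b+\delta)\le\Theta(a,b)$. Apply It\^o's formula to $(p_t+\delta)\log(p_t+\delta)$, take expectations, and let $\delta\downarrow0$. This gives
\[
h(w)\,\Ent_t(w)\le\EE\Big\{\int_0^{t\wedge T}\!\!\int\Theta(p^x_s,p_s)\,(\Pi_A+\delta_\dagger)(dx)\,ds\Big\}.
\]
Set $f(y):=\int\Theta(h(y+x),h(y))\,(\Pi_A+\delta_\dagger)(dx)$. By the conditional Jensen inequality,
\begin{equation}\label{entf}
\Ent_t(w)\le\frac1{h(w)}\int_0^te^{-s}\,\EE\{f(X^w_s);\ w+I_s>0\}\,ds=\EE^w\{f(X^w_T);\ T\le t\}.
\end{equation}

We have $\Theta(a,b)\le(a-b)^2/b$, and also $\Theta(a,b)\le a\log(a/b)$ when $a\ge b$. Since $h$ is Lipschitz on $[1/2,\infty)$, the function $f$ is bounded on $[1,\infty)$. For $y<1$, Lemma \ref{hazard}(ii) and subadditivity give
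\[
\Theta(h(y+x),h(y))\le
\begin{cases}
C(x^2\wedge y^2)\,h(y)/y^2,& x\le y,\\
2h(x)\log(2+x/y),& y<x\le1,\\
\log(C/y),& x>1\text{ or }x=\dagger .
\end{cases}
\]
The integral of the second bound over $y\in(0,x)$ is at most $CH(x)$. Hence \eqref{Jh} and \eqref{upjumps} show that $\int_0^1f(y)\,dy<\infty$. By the density bound in Lemma \ref{timescale}, the laws of $f(X^w_T)$ under $\PP^w$, $w>0$, are uniformly integrable. Moreover $\PP^w(T\le t)\le\PP(\zeta\le t)$, because $\zeta\le T$ is independent of $E_w$. Now \eqref{ent} follows from \eqref{entf}.

\medskip\noindent\emph{Step 2. Absolute continuity.}
By \eqref{ent}, the densities $d\sP^w/d\sP$ are uniformly integrable. Given $\eta>0$, choose $\delta>0$ such that $\sP(F)<\delta$ implies $\sup_w\sP^w(F)\le\eta$.

Let $F$ depend only on the lifetime and on the increments after some positive time, and let $\sP(F)<\delta$. For small $\eps$, a path with lifetime greater than $\eps$ belongs to $F$ exactly when its increments after $\eps$ form a stopped path in a certain set $F_\eps$. Here $\sP(F_\eps)\le e^\eps\sP(F)<\delta$. By (F4),
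\[
\sQ(F)\le\PP(\zeta\le\eps)+\sup_w\sP^w(F_\eps),
\]
and letting $\eps\downarrow0$ gives $\sQ(F)\le\eta$. The sets depending only on the lifetime and on the increments after some positive time form a generating algebra. Approximation under $\sP+\sQ$ therefore yields $\sQ\ll\sP$.

Define
\begin{equation}\label{mu}
\mu:=\EE\{\Phi'(R_\zeta);\ Z\in\cdot\,\}.
\end{equation}
By \eqref{palm} and (F4), for every measurable $F\ge0$ on stopped paths,
\begin{equation}\label{muK}
\int F\,d\mu=u(0)\,\EE\Big\{\int_0^\infty e^{-t}F(\overleftarrow A^t)\,dK^c_t\Big\}.
\end{equation}
In particular $\mu$ is finite and nonzero, whatever the value of $\cJ$. In the present case $\mu\ll\sQ\ll\sP$. With $\ell:=d\mu/d\sP$, the left side of \eqref{muK} equals $\EE\{\int_0^\infty e^{-t}(F\ell)(\overleftarrow A^t)\,dt\}$. The stopped path $\overleftarrow A^t$ determines $t$ and the path of $A$ before $t$. Hence $u(0)K^c_t-\int_0^t\ell(\overleftarrow A^s)\,ds$ is a martingale in the filtration of $A$. It is continuous and of finite variation, so it vanishes. Thus
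\begin{equation}\label{density}
dK^c_t=u(0)^{-1}\ell(\overleftarrow A^t)\,dt ,
\end{equation}
which proves (i).

\medskip\noindent\emph{Step 3. A divergent variance.}
From now on $\cJ=\infty$. Put $k(w,x):=h(w+x)/h(w)$ and, for $0<y\le1$,
\[
\psi(y,x):=\begin{cases}-1,&x\le-y,\\ x\,\theta(2y),&|x|<y,\\0,&x\ge y,\end{cases}
\qquad v(y):=\sigma_A^2\theta(2y)^2+\int\psi(y,x)^2\,\Pi_A(dx).
\]
Then $|\psi|\le C$, and $v$ is bounded on compact subsets of $(0,1]$. Furthermore, for all $w>0$,
\begin{equation}\label{sign}
\psi(y,x)\big(k(w,x)-1\big)\ge c\,\psi(y,x)^2\,\one_{\{w\le y\}} .
\end{equation}
Indeed, the left side is nonnegative because $h$ is nondecreasing. Let $w\le y$. If $w+x\le0$, then $k=0$ and we use $|\psi|\le C$. If $w+x>0$ and $|x|<y$, then $|\log k(w,x)|\ge c|x|\theta(2y)$ by Lemma \ref{hazard}(ii), and \eqref{sign} follows again.

We claim that
\begin{equation}\label{diverge}
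\int_0^1v(y)h(y)\,dy=\infty .
\end{equation}
For $0<a\le1$, integration by parts and $h'\le C\theta h$ give
\[
\int_{2a}^2\frac{h(y)}{y^2}\,dy\le\frac{h(2a)}{2a}+\int_{2a}^2\frac{h'(y)}y\,dy\le\frac{h(a)}a+\frac12\int_{2a}^2\frac{h(y)}{y^2}\,dy+C\int_{2a}^2\theta(y)^2h(y)\,dy .
\]
Since $h(2y)\asymp h(y)$, we obtain the Hardy inequality
\begin{equation}\label{hardy}
\int_a^1\frac{h(y)}{y^2}\,dy\le C\,\frac{h(a)}a+C\int_a^1\theta(2y)^2h(y)\,dy .
\end{equation}
If $\sigma_A>0$, then $h(y)\asymp y$, and letting $a\downarrow0$ proves \eqref{diverge}. If $\sigma_A=0$, take $a=|x|\le1$ in \eqref{hardy} to get
\[
\int_0^1(x^2\wedge y^2)\frac{h(y)}{y^2}\,dy\le CH(|x|)+C\int_{|x|}^1\psi(y,x)^2h(y)\,dy .
\]
For $x<0$ we have $H(|x|)=\int_0^{|x|}\psi(y,x)^2h(y)\,dy$. For $x>0$ the term $H(x)$ is $\Pi_A$-integrable by \eqref{upjumps}. Jumps with $|x|>1$ contribute a finite amount to \eqref{Jh}. Integrating against $\Pi_A$ thus proves \eqref{diverge}.

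\medskip\noindent\emph{Step 4. A statistic that detects investment times.}
Take $c_0$ from Lemma \ref{timescale}, put $s_0:=c_0H(1)$, and define $\rho:(0,s_0]\to(0,1]$ by $c_0H(\rho(s))=s$. By \eqref{diverge},
\[
V_\eps:=\int_\eps^{s_0}v(\rho(s))\,ds=c_0\int_{\rho(\eps)}^1v(y)h(y)\,dy\uparrow\infty\qquad\text{as }\eps\downarrow0 .
\]
Under $\sP$, let $\sigma_AB$ be the Gaussian part of the path and $\widetilde N$ its compensated jump measure. Define
\[
S_\eps:=\int_\eps^{s_0}\sigma_A\theta(2\rho(s))\,dB_s+\int_\eps^{s_0}\!\!\int\psi(\rho(s),x)\,\widetilde N(ds,dx),
\]
with both integrals stopped at the lifetime. Choose $\eps_n\downarrow0$ with $\eps_0=s_0$ and $V_{\eps_n}=n^2$. For the contribution of each interval $(\eps_n,\eps_{n-1}]$, fix a Borel version that depends only on the increments over this interval and on the lifetime truncated at $\eps_{n-1}$. Then membership in
\[
\mathcal B:=\Big\{\limsup_{n\to\infty}S_{\eps_n}/n^2>0\Big\}
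\]
is determined by any initial segment of the path. The second moment of $S_{\eps_n}$ under $\sP$ is at most $n^2$. By the Borel-Cantelli lemma, $\sP(\mathcal B)=0$. We show that $\sQ(\mathcal B)>0$.

In the filtration generated by $A$, $Y$ and $\one_{\{T\le t\}}$, the density process of $\PP^w$ equals $\one_{\{w+I_t>0\}}h(X^w_t)/h(w)$ for $t<T$. By Girsanov's theorem \cite[Section III.3]{JS}, up to time $T$ the jumps of $A$ have $\PP^w$-compensator $k(X^w_{s-},x)\,ds\,\Pi_A(dx)$. If $\sigma_A>0$, then $B$ acquires the drift $\sigma_A(h'/h)(X^w_s)\,ds$.

The last assertion does not require $h$ to be smooth. Stopped when $X^w$ falls below a level $a>0$, the density process remains a martingale if $h$ is replaced by $h(\cdot+z)$ with $|z|<a$, and hence if $h$ is mollified. It\^o's formula gives the bracket of the mollified martingale with $B$. We may pass to the limit because, when $\sigma_A>0$, the function $h$ is Lipschitz by Lemma \ref{hazard} and $X_s$ has a density.

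Now evaluate $S_\eps$ on the path $Z$. Applying (F4) at time $\eps$, we obtain $S_\eps=\Gamma_\eps+L_\eps$, where
\[
\Gamma_\eps:=\int_\eps^{s_0}\one_{\{s<\zeta\}}\Big[\sigma_A^2\theta(2\rho(s))\frac{h'(R_s)}{h(R_s)}+\int\psi(\rho(s),x)\big(k(R_s,x)-1\big)\Pi_A(dx)\Big]ds
\]
and $L_\eps$ is the terminal value of a locally square integrable martingale $L$ on $[\eps,s_0]$. Since $\psi^2k\le\psi^2+C\psi(k-1)$, its terminal predictable bracket satisfies $\langle L\rangle_{s_0}\le V_\eps+C\Gamma_\eps$. By \eqref{sign} and Lemma \ref{hazard}(ii),
\[
\Gamma_\eps\ge cW_\eps,\qquad W_\eps:=\int_\eps^{s_0}v(\rho(s))\,\one_{\{s<\zeta,\ R_s\le\rho(s)\}}\,ds .
\]
We have $W_\eps\le V_\eps$, and $\EE\{W_\eps\}\ge c_0V_\eps$ by Lemma \ref{timescale}. So the event $\{W_\eps\ge c_0V_\eps/2\}$ has probability at least $c_0/2$. On this event $V_\eps+\langle L\rangle_{s_0}\le C\Gamma_\eps$.

The martingale $L':=\int dL/(V_\eps+\langle L\rangle)$ has bracket at most $1/V_\eps$. Integration by parts gives
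\[
|L_\eps|\le2\big(V_\eps+\langle L\rangle_{s_0}\big)\sup_s|L'_s| ,
\]
and $\sup_s|L'_s|\to0$ in probability as $\eps\downarrow0$, by Doob's inequality. Consequently, for some $c>0$, we have $\liminf_n\sQ(S_{\eps_n}\ge cn^2)\ge c_0/2$. Hence $\sQ(\mathcal B)\ge c_0/2$.

\medskip\noindent\emph{Step 5. A zero-one law.}
Let $\mathcal N:=\{t>0:\overleftarrow A^t\in\mathcal B\}$. Since $\PP(T\in\mathcal N)=\sP(\mathcal B)=0$, this set a.s.\ has Lebesgue measure zero.

Put $\lambda_l:=\inf\{t:M^c_t>l\}$ and $\chi_l:=\one_{\{\lambda_l\in\mathcal N\}}$. At a finite time $\lambda_l$ we have $X=M$, so that $(A,Y,M^c)$ starts afresh. If $0<l'<l$ and $\lambda_l<\infty$, then $\lambda_{l'}<\lambda_l$, and $\chi_l$ depends only on the increments after $\lambda_{l'}$. By the strong Markov property, $p:=\EE\{\chi_l\mid\lambda_l<\infty\}$ does not depend on $l>0$. For the same reason, given $\lambda_1<\infty$, the variables $\chi_l$, $0<l<1$, are pairwise independent with mean $p$. Under this conditioning $\int_0^l\chi_z\,dz$ has variance zero and so equals $pl$. Differentiating in $l$ gives $p\in\{0,1\}$.

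By \eqref{palm} and Step 4, the measure $dM^c$ charges $\mathcal N$ with positive probability. Therefore $p=1$, and $dM^c$ is a.s.\ carried by $\mathcal N$. Since $\mathcal N$ is determined by $A$, it also carries $dK^c$. This proves (ii). Using \eqref{palm} again, we also obtain $\sQ(\mathcal B)=1$, that is, $\sQ\perp\sP$.

The last assertion of the theorem follows from (i), (ii) and Proposition \ref{three}.
\end{proof}

We next express the rate of gradual investment through the cross-section of firms. The gap $M_t-X_t$ is the distance of a firm's shock from its record. Returning to a general discount rate $r$, let $u$ be the density of $M_T$ and define
\begin{equation}\label{flux}
q^w_t:=\frac r{u(0)}\cdot\frac{\EE\{\Phi'(M_t)\one_{\{M_t-X_t<w\}}\mid A\}}{\PP(-I_T<w)},\qquad w>0 .
\end{equation}
The numerator is the mass of firms with gap less than $w$, weighted by the slope of the averaged boundary. The denominator comes from the random variable $I_T$ that appears in the boundary equation \eqref{FSeq}.

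\begin{theorem}\label{rate}
Let Assumption \ref{ass} hold, let $X$ have unbounded variation, and let $\cC<\infty$.
\begin{enumerate}
\item[(i)] If $\cJ<\infty$, then
\begin{equation}\label{rateeq}
\frac{dK^c_t}{dt}=\lim_{w\downarrow0}q^w_t\qquad\text{in }L^1(e^{-rt}dt\otimes\PP).
\end{equation}
\item[(ii)] If $\cJ=\infty$, then $q^w\to0$ in $e^{-rt}dt\otimes\PP$-measure as $w\downarrow0$, although $K^c$ is nonzero with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Again take $r=1$, and rescale $\Phi$ so that $\mu$ in \eqref{mu} is a probability measure. For measures $\nu,\nu'$ on stopped paths, let $\nu*\nu'$ be the image of $\nu\otimes\nu'$ under concatenation. Let $\nu_w$ be the law under $\PP^w$ of $A$ stopped at $m$.

Time reversal at $t$ turns $(M_t,M_t-X_t)$ into $(X_t-I_t,-I_t)$. Hence $u(0)q^w_t=\ell_w(\overleftarrow A^t)$, where $\ell_w$ is the $\sP$-density of
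\[
\EE^w\{\Phi'(X_T-I_T);\ (A_s)_{s\le T}\in\cdot\,\}=\nu_w*\mu .
\]
The equality uses the independence in (F4). The first piece of this concatenation is short. Indeed, differentiating the joint Laplace transform given by (F1) yields
\begin{equation}\label{short}
\EE^w\{m\}=\frac1{h(w)}\int_{(0,\infty)}h(w-x)\,\PP(-X_T\in dx)\le\PP(-w<X_T<0)\to0\quad\text{as }w\downarrow0 .
\end{equation}
Let $\mathcal K$ be the class of bounded continuous functions of the lifetime and of finitely many increments between positive times. It is dense in $L^1$ of every finite measure on stopped paths.

(i) By \eqref{density} we must show that $\|\nu_w*\mu-\mu\|\to0$ in the total variation norm. Let $\sA_s$ be the law of $A$ stopped at the fixed time $s$. If $\nu$ has $\sP$-density $F$, then $\sA_s*\nu$ has density $e^sF\circ\vartheta_s$ on paths with lifetime greater than $s$, and zero elsewhere. Here $\vartheta_s$ maps a path to its increments after $s$. This operation is an isometry of $L^1(\sP)$, and by right-continuity it tends to the identity on $\mathcal K$ as $s\downarrow0$. Since $\mu,\sQ\ll\sP$, it follows that
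\[
\delta(\eps):=\sup_{s\le\eps}\ \max_{\nu\in\{\mu,\sQ\}}\|\sA_s*\nu-\nu\|\to0\qquad\text{as }\eps\downarrow0 .
\]

Restrict $\nu_w$ to paths of length at most $\eps$, and extend each of them to length $\eps$ by an independent copy of $A$. Call the resulting measure $\nu_{w,\eps}$. Then
\begin{equation}\label{pad}
\|\nu_w*\nu-\nu_{w,\eps}*\nu\|\le\delta(\eps)+\PP^w(m>\eps),\qquad\nu\in\{\mu,\sQ\}.
\end{equation}
Take $\nu=\sQ$, so that $\nu_w*\sQ=\sP^w$. Restrict both measures in \eqref{pad} to lifetimes greater than $\eps$ and stop the paths at $\eps$. The same operation turns $\sP$ into $e^{-\eps}\sA_\eps$. Pinsker's inequality therefore gives
\[
\|\nu_{w,\eps}-\sA_\eps\|\le\delta(\eps)+\PP^w(m>\eps)+\sqrt{2\Ent_\eps(w)}+\eps .
\]
Using \eqref{pad} with $\nu=\mu$, we conclude that
\[
\|\nu_w*\mu-\mu\|\le3\delta(\eps)+2\PP^w(m>\eps)+\sqrt{2\Ent_\eps(w)}+\eps .
\]
Let $w\downarrow0$ and then $\eps\downarrow0$, and apply \eqref{short} and \eqref{ent}.

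(ii) Here $\mu\perp\sP$ by Step 5 above. Given $\eta>0$, choose $F\in\mathcal K$ with $0\le F\le1$ and $\int F\,d\sP+\int(1-F)\,d\mu<\eta$. By (F4), $Z$ a.s.\ does not jump at a fixed positive time. So \eqref{short} implies $\int F\,d(\nu_w*\mu)\to\int F\,d\mu$. Since $\ell_w\wedge1\le F+(1-F)\ell_w$, we get $\limsup_{w\downarrow0}\int(\ell_w\wedge1)\,d\sP\le\eta$.
\end{proof}

\begin{remark}
In case (i) of Theorem \ref{rate}, if $A$ has no upward jumps, the aggregate investment rate is the sum of \eqref{jumprate} and \eqref{rateeq}. In case (ii) the boundary density \eqref{flux} misses all gradual investment, because that investment takes place on the null set $\mathcal N$.
\end{remark}

\section{Explicit Results}\label{sec4}

We evaluate the test for two classes of shocks, still under Assumption \ref{ass}. We say that $K$ \emph{has a singular continuous part} if this part is nonzero with positive probability. By Theorem \ref{main}, this happens exactly when $\cC<\infty$ and $\cJ=\infty$.

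\subsection{Shocks with a Gaussian Component}

\begin{proposition}\label{gauss}
Let $\sigma>0$. Then $K$ has no singular continuous part if and only if
\begin{equation}\label{xlog}
\sigma_A=0\qquad\text{and}\qquad\int_{|x|<1}x^2\log\frac1{|x|}\,\Pi_A(dx)<\infty .
\end{equation}
In that case, in $L^1(e^{-rt}dt\otimes\PP)$,
\[
\frac{dK^c_t}{dt}=\frac{\sigma^2}2\,\lim_{w\downarrow0}\frac1w\,\EE\{\Phi'(M_t)\one_{\{M_t-X_t<w\}}\mid A\}.
\]
\end{proposition}

\begin{proof}
Here $D\asymp1$, so $\cC<\infty$. For $|x|<1$ we have $\int_0^1(x^2\wedge y^2)\,dy/y=x^2(\frac12+\log\frac1{|x|})$. Thus $\cJ<\infty$ is equivalent to \eqref{xlog}. By (F3), written for general $r$, and Karamata's Tauberian theorem, $\PP(-I_T<w)\sim2rw/(u(0)\sigma^2)$ as $w\downarrow0$. Now apply Theorem \ref{rate}.
\end{proof}

For Brownian $A$ and $Y$ this recovers the singularity known from \cite{Krylov,BS}. Condition \eqref{xlog} shows that common jumps alone can have the same effect, however large the idiosyncratic volatility is.

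\begin{remark}\label{more}
More idiosyncratic risk can make aggregate investment less regular. Let $\sigma_A=0$ and $\Pi_A(dx)=|x|^{-3}(\log|x|)^{-2}dx$ on $(-1/2,0)$, and let $Y$ have the law of $-A$. Near zero we have $D(y)\asymp1/\log(1/y)$ and $y\,\Pi(y,\infty)\asymp y^{-1}(\log y)^{-2}$. Hence $\cC=\infty$, and $K$ is absolutely continuous. Now add to $Y$ an independent Brownian motion of arbitrarily small variance, with $\Phi$ satisfying Assumption \ref{ass} in both models. Since \eqref{xlog} fails, $K$ acquires a singular continuous part.
\end{remark}

\subsection{Pure Jump Shocks with Power-Law Small Jumps}

Let $\sigma=0$, and suppose that, as $x\downarrow0$,
\[
\Pi_A(-\infty,-x)\asymp x^{-\alpha_A},\qquad\Pi_Y(-\infty,-x)\asymp x^{-\alpha_Y},\qquad\Pi(x,\infty)\asymp x^{-\alpha_+}.
\]
The indices lie in $[0,2)$, and index $0$ stands for a finite, possibly zero, mass. They measure the roughness of common bad news, of idiosyncratic bad news, and of good news of either kind. Stable and tempered stable shocks are examples.

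\begin{proposition}\label{power}
In this setting $K$ has a singular continuous part if and only if
\[
\alpha_A\ge1,\qquad\alpha_A\ge\alpha_Y\qquad\text{and}\qquad\alpha_A>\alpha_+ .
\]
\end{proposition}

\begin{proof}
Put $\alpha:=\alpha_A\vee\alpha_Y$. Then $D(y)$ is comparable to $y^{2-\alpha}$, $y\log(e/y)$ or $y$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Hence $\cC<\infty$ if and only if $\alpha_+<\alpha\vee1$. In that case the upward jumps of $A$ contribute a finite amount to $\cJ$. So $\cJ=\infty$ if and only if $\int_0^1y^{1-\alpha_A}D(y)^{-1}dy=\infty$, which holds exactly when $\alpha_A=\alpha\ge1$.
\end{proof}

For instance, let the common shock be spectrally negative and stable with index $\alpha\in(1,2)$. If the idiosyncratic shock has only downward jumps, of the same index, then $K$ is continuous and purely singular, whatever their intensity. If idiosyncratic upward jumps of that index are added, with arbitrarily small intensity, then $K$ is absolutely continuous and its rate is given by \eqref{jumprate}.

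\end{document}
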